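\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs,cite}
\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{assumption}
\declaretheorem{definition}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{A Short Proof of the Error Bounds\\ for Influence Estimation in GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cleansing the training set of a generative adversarial network (GAN) requires predicting how the trained parameters respond to the removal of an instance.
Terashita, Ohashi, and Hara gave two estimators of this response, based on iterative differentiation (ITD) and approximate implicit differentiation (AID), and bounded their errors by two separate computations with matrix products and series.
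We derive both bounds from one inequality about a single training step, which reduces each of them to a scalar recursion.
The proof recovers the stated bounds with one term in each halved.
It also avoids two steps of the original argument that are not valid as written.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{generative} adversarial network (GAN)~\cite{goodfellow} can sometimes be improved by deleting part of its training data.
Retraining once per candidate instance is too expensive, so \textit{influence estimation}~\cite{koh,hara} predicts the outcome from the training run already at hand.
Terashita, Ohashi, and Hara~\cite{source}, continuing~\cite{terashita21}, studied two such predictions for GANs.
The ITD estimator linearizes every step of the run, and the AID estimator linearizes only at its endpoint.
Their main theoretical results are an error bound for each~\cite[Theorems 1 and 2]{source}.

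Two choices make the original proofs long.
(i) For ITD, the estimator and the true influence are both expanded into sums of matrix products before they are compared.
(ii) For AID, the comparison passes through three intermediate vectors, one of which is the derivative of a curve of equilibria.

Neither is necessary.
(i) If the two recursions are subtracted before they are solved, only a scalar inequality remains.
This device is standard, and Section~\ref{sec:related} discusses its earlier uses.
(ii) If the point of linearization is left free in that inequality, it covers AID as well, since an equilibrium is a training run that does not move.

This paper contributes the following:
\begin{itemize}
\item We prove the ITD bound of~\cite{source}, with its second term halved, from a one-step inequality (Theorem~\ref{th:itd}).
\item We prove the AID bound of~\cite{source}, also with one term halved, from the same inequality (Theorem~\ref{th:aid}). The proof uses no matrix inverse, infinite series, or implicit differentiation.
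\end{itemize}

\section*{Notation}
\noindent Vectors carry the Euclidean norm and matrices the operator norm, both written $\norm{\cdot}$.
The Jacobian of a map $U$ is $\partial U$.
For the rate $\sigma\ge0$ in use, $S_t\coloneqq 1+\sigma+\dots+\sigma^{t-1}$, so that $S_0=0$ and $S_{t+1}=\sigma S_t+1$.
We set $0^0=1$.

\section{Preliminaries}
\noindent This section recalls the setting of~\cite{source}.

\subsection{Minimax Problem and Adversarial Gradient Descent (AGD)}
\noindent Let $\theta=(\varphi,\psi)\in\mathbb{R}^n$ collect the parameters of a generator $G$ and a discriminator $D$.
Given data $\mathcal{X}$, latent samples $\mathcal{Z}$, scalar losses $f,g$, and a regularizer $R$, training minimizes in $\varphi$ and maximizes in $\psi$ the objective
\[
V(\theta)=\frac{1}{|\mathcal{X}|}\sum_{x\in\mathcal{X}}f(D(\psi,x))+\frac{1}{|\mathcal{Z}|}\sum_{z\in\mathcal{Z}}g(D(\psi,G(\varphi,z)))+R(\theta).
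\]
One step of AGD with learning rate $\eta>0$ is the map $U(\theta)\coloneqq\theta-\eta v(\theta)$, where $v\coloneqq(\nabla_\varphi V,-\nabla_\psi V)$.
Removing the instance $x_j$ subtracts $\ell(\theta)\coloneqq f(D(\psi,x_j))/|\mathcal{X}|$ from $V$.
As $\ell$ depends only on $\psi$, the step becomes
\[
U_{-j}\coloneqq U+h,\qquad h\coloneqq-\eta\nabla\ell .
\]
The actual and counterfactual runs are
\[
\theta^{(t+1)}=U(\theta^{(t)}),\qquad \theta_{-j}^{(t+1)}=U_{-j}(\theta_{-j}^{(t)}),\qquad \theta_{-j}^{(0)}=\theta^{(0)}.
\]
We write $J\coloneqq\partial v$ and $Z\coloneqq\partial U=I-\eta J$.

\subsection{Influence on Parameters and Its Estimators}
\begin{definition}
The influence on parameters at step $t$ is $\Delta_t\coloneqq\theta_{-j}^{(t)}-\theta^{(t)}$.
The ITD and AID estimators of $\Delta_T$ are
\[
\widehat\Delta_T\coloneqq\sum_{t=0}^{T-1}Z(\theta^{(T-1)})\cdots Z(\theta^{(t+1)})\,h(\theta^{(t)}),
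\qquad
\widetilde\Delta_M\coloneqq\sum_{m=0}^{M-1}Z(\theta^{(T)})^m\,h(\theta^{(T)}).
\]
\end{definition}
\noindent Both start from zero and iterate the affine maps $A_p(w)\coloneqq Z(p)w+h(p)$:
\begin{equation}\label{eq:rec}
\widehat\Delta_{t+1}=A_{\theta^{(t)}}(\widehat\Delta_t),\qquad
\widetilde\Delta_{m+1}=A_{\theta^{(T)}}(\widetilde\Delta_m).
\end{equation}

\section{Estimation Errors}
\noindent This section states the two bounds, which are proved in Appendix~\ref{app:proof}.
Both use the smoothness constants of~\cite{source}.
\begin{assumption}\label{ass:smooth}
On $\mathbb{R}^n$, $J$ is $L_J$-Lipschitz, $\norm{\nabla\ell}\le L_f$, and $\norm{\nabla^2\ell}\le L_{f'}$.
\end{assumption}
\noindent We abbreviate
\[
a\coloneqq\eta L_f,\qquad b\coloneqq\eta L_{f'},\qquad c\coloneqq\eta L_J,\qquad \omega(d)\coloneqq bd+\tfrac12cd^2 .
\]
Thus $\norm{h}\le a$, $h$ is $b$-Lipschitz, and $Z$ is $c$-Lipschitz.

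\subsection{ITD Influence Estimator}
\begin{restatable}{theorem}{errorITD}\label{th:itd}
Let Assumption~\ref{ass:smooth} hold, and let $\norm{Z}\le\sigma$ on a convex set containing both runs.
Then, for every $T\ge0$,
\[
\norm{\widehat\Delta_T-\Delta_T}\le\sum_{t=0}^{T-1}\sigma^{T-1-t}\,\omega(aS_t).
\]
For $\sigma\ne1$, the right-hand side equals
\[
\frac{\eta^2L_fL_{f'}}{(\sigma-1)^2}\Bigl(T\sigma^{T-1}(\sigma-1)-\sigma^T+1\Bigr)
+\frac12\,\frac{\eta^3L_f^2L_J}{(\sigma-1)^3}\Bigl(\sigma^{2T-1}-(2T-1)(\sigma-1)\sigma^{T-1}-1\Bigr),
\]
and both terms are nonnegative.
\end{restatable}
\noindent Taking the convex set to be $\mathbb{R}^n$ and dropping the factor $\frac12$ gives~\cite[Theorem 1]{source}.

\subsection{AID Influence Estimator}
\noindent The second bound concerns runs that start near stable equilibria.
\begin{assumption}\label{ass:local}
There are $\rho>0$, $\sigma_\B<1$, and fixed points $\theta^*$ of $U$ and $\theta^*_{-j}$ of $U_{-j}$ with the following properties.
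The closed balls $\B$ and $\B_{-j}$ of radius $\rho$ around these points both contain $\theta^{(0)}$, and
\[
\norm{\partial U}\le\sigma_\B\ \text{ on }\B,\qquad \norm{\partial U_{-j}}\le\sigma_\B\ \text{ on }\B_{-j}.
\]
\end{assumption}
\noindent This is all we need from the hypotheses of~\cite[Theorem 2]{source}.
Those require, for every dataset, that $\frac12(J+J^\intercal)\succeq\mu I$ with $\mu>0$ on the $\rho$-ball around the equilibrium.
They also place $\theta^{(0)}$ in the ball and take $\eta<2\mu/\lambda^2$, where $\lambda$ bounds $\norm{J}$ there.
On the ball, every unit vector $u$ then satisfies
\[
\norm{(I-\eta J)u}^2=1-2\eta\,u^\intercal Ju+\eta^2\norm{Ju}^2\le1-2\eta\mu+\eta^2\lambda^2<1 .
\]
The proof in~\cite{source} applies these hypotheses to both runs with the same $\rho$ and $\sigma_\B$, which is the origin of its term $2\rho\sigma_\B^T$.
Assumption~\ref{ass:local} makes that convention explicit.
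Section~\ref{sec:limit} shows that the theorem would be false if $\sigma_\B$ referred to the actual run alone.

\begin{restatable}{theorem}{errorAID}\label{th:aid}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:local} hold, and let $T\ge0$ and $M\ge1$.
With $\sigma\coloneqq\sigma_\B$, $r\coloneqq a/(1-\sigma)$, and $\tau\coloneqq\rho\sigma^T$,
\[
\norm{\widetilde\Delta_M-\Delta_T}\le(b+cr)\,\tau S_{M-1}+r\sigma^M+2\tau+\omega(r)S_M .
\]
\end{restatable}
\noindent Using $S_M\le1/(1-\sigma_\B)$ in the last term and expanding the abbreviations, the error is at most
\begin{multline*}
\left(\frac{\eta L_{f'}}{1-\sigma_\B}+\frac{\eta^2L_fL_J}{(1-\sigma_\B)^2}\right)\rho\sigma_\B^T\bigl(1-\sigma_\B^{M-1}\bigr)
+\frac{\eta L_f}{1-\sigma_\B}\sigma_\B^M+2\rho\sigma_\B^T\\
+\frac12\,\frac{\eta^3L_f^2L_J}{(1-\sigma_\B)^3}+\frac{\eta^2L_fL_{f'}}{(1-\sigma_\B)^2}.
\end{multline*}
Dropping the factor $\frac12$ gives~\cite[Theorem 2]{source}.

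\subsection{Role of the Linearization Point}
\noindent Lemma~\ref{lem:step} compares one exact step from a pair $(\theta,\theta')$ with one step of $A_p$.
The two theorems use it with the following substitutions.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Estimator & $(\theta,\theta')$ & $p$ & Bound on $\norm{\theta'-\theta}$ & Bound on $\norm{\theta-p}$\\
\midrule
ITD & $(\theta^{(t)},\theta^{(t)}_{-j})$ & $\theta^{(t)}$ & $aS_t$ & $0$\\
AID & $(\theta^*,\theta^*_{-j})$ & $\theta^{(T)}$ & $r$ & $\tau$\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work: Error Analysis of Influence Estimators}\label{sec:related}
\subsection{The Original Proofs}
\noindent The only earlier proofs of these two bounds that we know are those of~\cite{source}.
For ITD, they telescope a difference of matrix products and evaluate the resulting double sum.
For AID, they split the error into four parts, split two of those again, and telescope matrix powers twice.
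They also differentiate a curve of equilibria of reweighted problems and need contraction along that curve.
None of these steps appears here.

Two points in those proofs need repair.
First, they use the mean value theorem as an equality at a single intermediate point, which can fail for vector-valued maps.
Second, the bound on the part marked $\clubsuit$ replaces $1-\sigma_\B^M$ by the smaller number $1-\sigma_\B^{M-1}$.
We use an integral remainder for the first point.
For the second, our direct estimate of $\widetilde\Delta_1$ shows that the exponent $M-1$ is nevertheless correct.

\subsection{Base Techniques}
\noindent The estimators descend from Hara et al.~\cite{hara} and Koh and Liang~\cite{koh}.
In supervised learning, Xu and Wu~\cite{xu} analyze a trajectory-based estimator through a recursion for its error, and Deng et al.~\cite{deng} express the error as a sum of propagated one-step residuals.
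Our proof of Theorem~\ref{th:itd} applies this known idea.
Lemma~\ref{lem:drift} is a growth recursion of the kind used in stability analysis~\cite{hardt}, and its conclusion also appears in~\cite{source}.

Grazzi et al.~\cite{grazzi} give a unified analysis of ITD and AID for contractions, and their fixed-point AID bound has terms analogous to the first two in Theorem~\ref{th:aid}.
Their target is a derivative at the fixed point, whereas ours is the finite difference of two finite runs.
Giordano et al.~\cite{giordano} use an integrated Jacobian to compare such a derivative with the difference of two exact solutions.
What we add is the treatment of these errors in one recursion, together with the use of a point common to the two balls to start that recursion.

\section{Current Limitations}\label{sec:limit}
\noindent The rate $\sigma_\B$ must be valid for both runs.
To see this, take scalar $\varphi,\psi$ and
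\[
f(s)=s,\quad g(s)=-s,\quad G\equiv0,\quad D(\psi,x)=\tfrac25x\cos\psi,\quad R=\tfrac12(\varphi^2-\psi^2),
\]
with $\mathcal{X}=\{1,-1\}$, $x_j=1$, $\eta=1$, $\theta^{(0)}=(0,\pi/2)$, and $\rho=\pi/2$.
Then $U\equiv0$ and $h=(0,\frac15\sin\psi)$.
Both problems have equilibrium $0$ and satisfy the conditions of~\cite{source} with $\mu=\frac45$ and $\lambda=1$, and we may take $L_f=L_{f'}=\frac15$ and $L_J=1$.
For $T=1$ and $M=2$, the AID error is $\frac15$.
Inserting the rate $0$ of the actual run, in place of the common rate $\frac15$, into the bound of~\cite{source} would give $\frac2{25}$.

A related caveat concerns the local ITD bound~\cite[Corollary 2]{source}, which substitutes $\sigma_\B$ for the global rate.
Theorem~\ref{th:itd} justifies this substitution when the counterfactual run stays in $\B$.
That holds if $\eta L_f\le(1-\sigma_\B)\rho$, by~\eqref{eq:inv}.
We make no claim about that corollary when the run leaves $\B$.
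Theorem~\ref{th:aid} needs no such condition.

\section{Conclusion}
\noindent The ITD and AID estimators iterate the same affine map at different linearization points.
Bounding the error of one application of this map yields both error theorems of~\cite{source}, with slightly better constants.

\appendices
\section{Theoretical Results}\label{app:proof}
\noindent Assumption~\ref{ass:smooth} is in force throughout.
The only outside result used is the fundamental theorem of calculus, with its consequence that a $C^1$ map is $\sigma$-Lipschitz on any convex set where its Jacobian has norm at most $\sigma$.

\subsection{Proof of Theorem~\ref{th:itd}}
\noindent The following two lemmas serve both theorems.
\begin{lemma}\label{lem:step}
If $\norm{\theta'-\theta}\le d$ and $\norm{\theta-p}\le\varepsilon$, then for every vector $w$,
\[
\norm{U_{-j}(\theta')-U(\theta)-A_p(w)}\le\norm{Z(p)}\,\norm{\theta'-\theta-w}+(b+cd)\varepsilon+\omega(d).
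\]
\end{lemma}
\begin{proof}
With $u\coloneqq\theta'-\theta$, the vector on the left equals
\[
Z(p)(u-w)+\int_0^1\bigl(Z(\theta+su)-Z(p)\bigr)u\,\mathrm{d}s+\bigl(h(\theta')-h(p)\bigr).
\]
Since $\norm{\theta+su-p}\le\varepsilon+sd$, the last two terms have norms at most $cd(\varepsilon+d/2)$ and $b(\varepsilon+d)$.
\end{proof}

\begin{lemma}\label{lem:drift}
If $\norm{Z}\le\sigma$ on a convex set containing both runs, then $\norm{\Delta_t}\le aS_t$ for all $t\ge0$.
\end{lemma}
\begin{proof}
We have $\Delta_0=0$ and $\Delta_{t+1}=U(\theta_{-j}^{(t)})-U(\theta^{(t)})+h(\theta_{-j}^{(t)})$, so $\norm{\Delta_{t+1}}\le\sigma\norm{\Delta_t}+a$.
\end{proof}

\errorITD*
\begin{proof}
Apply Lemma~\ref{lem:step} with $\theta=p=\theta^{(t)}$, $\theta'=\theta_{-j}^{(t)}$, $w=\widehat\Delta_t$, $\varepsilon=0$, and $d=aS_t$, as Lemma~\ref{lem:drift} allows.
By~\eqref{eq:rec},
\[
\norm{\Delta_{t+1}-\widehat\Delta_{t+1}}\le\sigma\norm{\Delta_t-\widehat\Delta_t}+\omega(aS_t).
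\]
The initial error is zero, so the bound follows by induction.

For the closed form, write $\omega(aS_t)=abS_t+\frac12a^2cS_t^2$ and use $(\sigma-1)S_t=\sigma^t-1$:
\begin{align*}
(\sigma-1)\sum_{t<T}\sigma^{T-1-t}S_t&=\sum_{t<T}\bigl(\sigma^{T-1}-\sigma^{T-1-t}\bigr)=T\sigma^{T-1}-S_T,\\
(\sigma-1)^2\sum_{t<T}\sigma^{T-1-t}S_t^2&=\sum_{t<T}\bigl(\sigma^{T-1+t}-2\sigma^{T-1}+\sigma^{T-1-t}\bigr)=(\sigma^{T-1}+1)S_T-2T\sigma^{T-1}.
\end{align*}
Multiplying each line by $\sigma-1$ gives the two bracketed expressions in the statement, which are read as zero when $T=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:aid}}
\errorAID*
\begin{proof}
Each of $U$ and $U_{-j}$ is $\sigma$-Lipschitz on its own ball and fixes the center.
Each run therefore stays in its own ball, and
\begin{equation}\label{eq:conv}
\norm{\theta^{(T)}-\theta^*}\le\tau,\qquad\norm{\theta_{-j}^{(T)}-\theta_{-j}^*}\le\tau,\qquad\norm{Z(\theta^{(T)})}\le\sigma .
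\end{equation}

\emph{Case $r\le\tau$.}
Here $r\le\rho$, so every $\theta\in\B$ satisfies
\begin{equation}\label{eq:inv}
\norm{U_{-j}(\theta)-\theta^*}\le\sigma\rho+a=\sigma\rho+(1-\sigma)r\le\rho .
\end{equation}
Both runs thus lie in $\B$, and Lemma~\ref{lem:drift} gives $\norm{\Delta_T}\le r$.
Also $\norm{\widetilde\Delta_M}\le aS_M\le r$.
The error is at most $2r\le2\tau$.

\emph{Case $r>\tau$.}
Put $\delta\coloneqq\theta_{-j}^*-\theta^*$ and $e_m\coloneqq\norm{\delta-\widetilde\Delta_m}$.
Let $\xi$ be the point of the segment $[\theta^*,\theta^*_{-j}]$ at distance $\min\{\rho,\norm{\delta}\}$ from $\theta^*_{-j}$.
The balls share the point $\theta^{(0)}$, so $\norm{\delta}\le2\rho$ and $\xi$ lies in both of them.
Hence
\begin{align*}
\norm{\delta-h(\xi)}&=\norm{U_{-j}(\theta_{-j}^*)-U_{-j}(\xi)+U(\xi)-U(\theta^*)}\\
&\le\sigma\norm{\theta^*_{-j}-\xi}+\sigma\norm{\xi-\theta^*}=\sigma\norm{\delta}.
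\end{align*}
This gives $\norm{\delta}\le a+\sigma\norm{\delta}$, that is, $\norm{\delta}\le r$.
Since $\tau\le\min\{r,\rho\}$, it follows that $\norm{\xi-\theta^{(T)}}\le\max\{0,r-\rho\}+\tau\le r$.
As $\widetilde\Delta_1=h(\theta^{(T)})$, we obtain
\[
e_1\le\norm{\delta-h(\xi)}+\norm{h(\xi)-h(\theta^{(T)})}\le\sigma r+br\le\sigma r+\omega(r).
\]
Now apply Lemma~\ref{lem:step} to the fixed points $\theta=\theta^*$ and $\theta'=\theta_{-j}^*$, with $p=\theta^{(T)}$, $w=\widetilde\Delta_m$, $d=r$, and $\varepsilon=\tau$.
By~\eqref{eq:rec},
\[
e_{m+1}\le\sigma e_m+(b+cr)\tau+\omega(r).
\]
Induction from $m=1$ yields
\[
e_M\le r\sigma^M+(b+cr)\tau S_{M-1}+\omega(r)S_M .
\]
Adding $\norm{\delta-\Delta_T}\le2\tau$, which follows from~\eqref{eq:conv}, completes the proof.
\end{proof}

\end{document}
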